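# The Complexity of Generating Bivariate Poisson Random Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of generating two Poisson random variables with prescribed means and correlation. When the three inputs are rationals written in binary, deciding whether the correlation is feasible is #P-hard under deterministic Turing reductions. Unless the polynomial hierarchy collapses, no generator covering all feasible inputs attains total variation error $2^{-n}$ in worst-case time polynomial in $n$ and the input length. Both results use exponentially large means. Nevertheless, we give an exact generator that covers the whole feasible range and has no preprocessing phase. In the unit-cost real-arithmetic model, its expected running time is bounded by an absolute constant. We also prove the monotonicity property that Shin and Pasupathy left open for their TREx algorithm.

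*Key words:* simulation; random vector generation; Poisson distribution; correlation; computational complexity

## 1. Introduction

One Poisson variate can be generated exactly in expected time bounded uniformly in its mean (Devroye 1986, Chapter X). This paper concerns the next case. Given $\lambda,\mu>0$ and $\rho$, we want a vector $(X,Y)$ with Poisson marginals of means $\lambda,\mu$ and correlation $\rho$. The triple $(\lambda,\mu,\rho)$ is *feasible* if such a vector exists.

Shin and Pasupathy (2010) judge a method on four counts: exactness, coverage of the feasible correlations, preprocessing time, and generation time. Can one method be ideal on all four? We show that it can if time is measured in expectation. Under a standard complexity assumption, it cannot if the time must be guaranteed.

The obstruction is visible in their Figure 1, where the boundary of the feasible region consists of small arcs that they call scallops. A corner between two arcs occurs when a certain curve passes through a lattice point. We show that these corners can encode any #P counting problem.

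We use two cost models.

- In the *real model*, unit cost is charged for arithmetic, comparison, floor, square root, $\exp$, $\log$, the normal quantile function $\Phi^{-1}$, and a uniform variate. The Poisson distribution function is not a primitive.
- In the *bit model*, inputs are rationals in binary, a precision $n$ is given in unary, and the machine is a Turing machine with fair coins.

### 1.1. Earlier Work

**Generators.** Trivariate reduction (Mardia 1970) is exact and uniformly fast. For $\mu\le\lambda$, however, it covers only $0\le\rho\le\sqrt{\mu/\lambda}$. NORTA (Cario and Nelson 1997, Avramidis et al. 2009) and TREx (Shin and Pasupathy 2010) cover the whole range. Both first solve an equation to a tolerance, using sums whose length grows with the means. Mixtures of extreme couplings (Devroye 1986, Chapter XI; Chiu et al. 2017) also cover the range, but their weights depend on the extreme correlations. We know of no earlier method that is exact, complete, and uniformly fast when setup is included.

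**Hardness.** Feasibility for binary vectors is NP-complete (Pitowsky 1991). Optimal transport from a product distribution can be #P-hard (Taşkesen et al. 2023). In both results the dimension grows. For two variables, the feasible range has an explicit description due to Hoeffding and Fréchet (see Whitt 1976), and we know of no earlier hardness result for Poisson marginals.

### 1.2. Contributions

1. We give an exact generator with complete coverage and no preprocessing. Its expected cost is bounded in the real model and polynomial in the bit model (Theorem 1).
2. We prove that bivariate Poisson feasibility is #P-hard in the bit model. So is computing, to $n$ bits, the quadratic Wasserstein distance between two Poisson laws, or the TREx parameter at $\rho=\pm1/2$ (Theorem 2).
3. We prove that complete coverage, error $2^{-n}$, and guaranteed polynomial time are incompatible unless the polynomial hierarchy collapses (Theorem 3). This includes generators that never compute the feasible range.
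4. We find a formula for the slope of the extreme covariance. It shows that the function inverted by TREx is strictly monotone (Proposition 1).

The lower bounds concern exponentially large means and high precision. They do not conflict with the good performance of TREx at ordinary tolerances. The generator uses two absolute constants whose existence we prove but whose values we do not compute.

### 1.3. Organization

Section 2 describes the feasible region. Section 3 presents the generator. Sections 4 and 5 prove the two lower bounds, and Section 6 concludes.

## 2. Structure of the Feasible Region

Let $p_\lambda$ and $F_\lambda$ be the Poisson mass and distribution functions, both zero at $-1$. Put $F_\lambda^{-1}(v)=\min\{i:F_\lambda(i)>v\}$. Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. For a sign $s=\pm1$, define

$$C_s(\lambda,\mu)=s\,\mathrm{Cov}\big(F_\lambda^{-1}(\Phi(Z)),\,F_\mu^{-1}(\Phi(sZ))\big),\qquad r_s=\frac{C_s(\lambda,\mu)}{\sqrt{\lambda\mu}}.$$

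The feasible correlations form the interval $[-r_-,r_+]$ (Whitt 1976). The function $C_s$ is symmetric in its arguments. For $k=\mu/\lambda\le1$, the preprocessing step of TREx solves

$$C_s(\lambda^*,k\lambda^*)=|\rho|\sqrt{\lambda\mu},\qquad s=\operatorname{sign}\rho. \tag{1}$$

For $j\ge1$, let $v_j=F_\mu(j-1)$ if $s=1$, and let $v_j=1-F_\mu(j-1)$ if $s=-1$. Writing the second variable as a sum of indicators gives

$$C_s(\lambda,\mu)=\sum_{j\ge1}L_\lambda(v_j),\qquad L_\lambda(v)=\int_v^1\big(F_\lambda^{-1}(w)-\lambda\big)\,dw. \tag{2}$$

The function $L_\lambda$ is concave and vanishes at $0$ and $1$. For $v\in(0,1)$, define the *gap*

$$g_\lambda(v)=v-F_\lambda(i-1),\qquad i=F_\lambda^{-1}(v).$$

**Proposition 1.** *We have*

$$C_s(\lambda,\mu)=\int_0^\lambda\sum_{j\ge1}g_\nu(v_j)\,d\nu. \tag{3}$$

*Hence $C_s$ is strictly increasing in each mean, and the root of (1) is unique. Moreover, $C_s(\lambda+\tau,\mu)-C_s(\lambda,\mu)\le\sqrt{\tau\mu}$ for $\tau>0$, and $g_\lambda(v)^2\le2\min(v,1-v)$ for $\lambda\ge1$.*

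*Proof.* With $i=F_\lambda^{-1}(v)$,

$$L_\lambda(v)=i\,p_\lambda(i)+(\lambda-i)\big(v-F_\lambda(i-1)\big).$$

For fixed $i$, we have $\partial_\lambda[i\,p_\lambda(i)]=(i-\lambda)p_\lambda(i-1)$ and $\partial_\lambda F_\lambda(i-1)=-p_\lambda(i-1)$. Therefore $\partial_\lambda L_\lambda(v)=g_\lambda(v)$.

The index $i$ changes finitely often on a bounded interval of means, and the gap is positive between changes. Also, $L_\lambda(v)$ is continuous in $\lambda$ and tends to zero as $\lambda\to0$. Integrating and summing over $j$ proves (3) and strict monotonicity.

The difference $F_{\lambda+\tau}^{-1}(\Phi(Z))-F_\lambda^{-1}(\Phi(Z))$ has variance at most $\tau$, because adding an independent Poisson($\tau$) variable is a competing coupling. Cauchy–Schwarz gives the bound $\sqrt{\tau\mu}$.

Finally, $g_\lambda(v)\le v$, and for $\lambda\ge1$,

$$g_\lambda(v)^2\le p_\lambda(i)^2=\frac{(i+1)^2p_\lambda(i+1)}{\lambda^2}\,p_\lambda(i+1)\le\frac{\lambda^2+\lambda}{\lambda^2}(1-v)\le 2(1-v).\qquad\square$$

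We also need a continuous version of the Poisson quantile. Let $Q(x,\lambda)$ be the probability that a gamma variable of shape $x$ and unit scale exceeds $\lambda$. This increases with $x$, and $Q(i,\lambda)=F_\lambda(i-1)$ for integers $i\ge1$. Put $z_\lambda(x)=\Phi^{-1}(Q(x,\lambda))$, and let $x_\lambda$ be the inverse function of $z_\lambda$. Then

$$F_\lambda^{-1}(\Phi(z))=\lfloor x_\lambda(z)\rfloor .$$

The next proposition is the classical Cornish–Fisher expansion (Fisher and Cornish 1960; see also Giles 2016).

**Proposition 2.** *Fix $A>0$. The following hold uniformly as $\lambda\to\infty$.*

*(a) For $|z|\le A\sqrt{\log\lambda}$, we have $x_\lambda(z)=\tilde x_\lambda(z)+O((1+z^4)/\lambda)$, where*

$$\tilde x_\lambda(z)=\lambda+\sqrt\lambda\,z+\frac{z^2+2}{6}-\frac{z^3+2z}{72\sqrt\lambda}.$$

*(b) For $|y|\le A\sqrt{\lambda\log\lambda}$,*

$$\sqrt\lambda\,z_\lambda(\lambda+y)=\sum_{e=0}^5S_e(y)\lambda^{-e}+O(\lambda^{-2}).$$

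*Here $S_e$ is a fixed polynomial of degree at most $e+1$, and*

$$S_0=y-\tfrac13,\qquad S_1=-\tfrac16y^2+\tfrac5{36}y-\tfrac{13}{1620},\qquad S_2=\tfrac5{72}y^3+\text{lower-order terms}.$$

*Proof.* The gamma distribution function has Edgeworth expansions whose uniform error is an arbitrarily high power of $1/x$ (Petrov 1975, Chapter VI). On the stated ranges, $1/\phi(z)$ is at most a fixed power of $\lambda$. A sufficiently long expansion can therefore be inverted with error below any prescribed power of $1/\lambda$. For $Q(x,\lambda)=\Phi(z)$, this gives the gamma quantile series

$$\lambda=x-z\sqrt x+\frac{z^2-1}{3}-\frac{z^3-7z}{36\sqrt x}-\frac{3z^4+7z^2-16}{810\,x}+\cdots,$$

in which $\lambda/x$ is a formal power series in $z/\sqrt x$ and $1/x$.

Solving for $x$ gives (a), with next term $(3z^4+7z^2-16)/(810\lambda)$. Solving for $z$ expresses $z/\sqrt\lambda$ as a power series in $y/\lambda$ and $1/\lambda$. Its terms of total degree $e+1$ give $S_e$. The terms with $e\ge6$ contribute $O(\lambda^{-5/2}\log^{7/2}\lambda)$ to (b). $\square$

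We will use the standard tail bound for a Poisson($\nu$) variable $X$:

$$P(|X-\nu|\ge D)\le2\exp\Big(-\frac{D^2}{2(\nu+D)}\Big). \tag{4}$$

Also, $P(X\ge i)\le2^{-i}$ whenever $i\ge6\nu$.

## 3. A Generator Without Preprocessing

The generator mixes the extreme coupling, with weight $|\rho|/r_s$, and the independent coupling. It does not compute this weight. It draws a uniform variate and refines bounds on $r_s$ only until the choice is determined, as in the series method of Devroye (1986, Chapter IV).

### 3.1. Algorithm Listing

The subroutine $\mathrm{INV}(\lambda,U)$ of §3.2 returns $F_\lambda^{-1}(U)$. The constant $K_1$ comes from Proposition 4. By symmetry we assume $\mu\le\lambda$.

**Algorithm 1**

1. Set $s=1$ if $\rho\ge0$, and $s=-1$ otherwise. Draw independent uniforms $U,U',V$.
2. Set $X=\mathrm{INV}(\lambda,U)$ and $Y_0=\mathrm{INV}(\mu,U')$.
3. Set $Y_1=\mathrm{INV}(\mu,U)$ if $s=1$, and $Y_1=\mathrm{INV}(\mu,1-U)$ otherwise.
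4. If $Y_0=Y_1$, return $(X,Y_0)$. Otherwise set $\epsilon=\min(\mu,1/2)$.
5. Compute $\tilde r$ with $|\tilde r-r_s|\le K_1\epsilon$.
6. If $V(\tilde r+K_1\epsilon)<|\rho|$, return $(X,Y_1)$.
7. If $V(\tilde r-K_1\epsilon)>|\rho|$, return $(X,Y_0)$.
8. Halve $\epsilon$ and go to Step 5.

**Theorem 1.** *For every feasible triple, Algorithm 1 returns a vector with exactly the prescribed marginals and correlation. Its expected cost in the real model is bounded by an absolute constant. In the bit model it can be run exactly, in expected time polynomial in the input length.*

### 3.2. Inversion

We follow the approach of Giles (2016), which corrects an asymptotic quantile only when it lies near an integer. By Proposition 2(a), there is a constant $K_0$ such that, for $\lambda\ge K_0$ and $|z|\le4\sqrt{\log\lambda}$,

$$|x_\lambda(z)-\tilde x_\lambda(z)|\le K_0(1+z^4)/\lambda,\qquad \tfrac12\sqrt\lambda\le\tilde x_\lambda'(z)\le2\sqrt\lambda .$$

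The routine $\mathrm{INV}(\lambda,U)$ computes $z=\Phi^{-1}(U)$. It tests whether $(\lambda,z)$ lies in this range and $\tilde x_\lambda(z)$ is farther than $K_0(1+z^4)/\lambda$ from every integer. If so, it returns $\lfloor\tilde x_\lambda(z)\rfloor$. Otherwise it finds $F_\lambda^{-1}(U)$ by sequential search from zero.

**Proposition 3.** *The routine INV has uniformly bounded expected cost. Moreover,*

$$1-r_s=O(1/\mu)\qquad(\lambda\ge\mu\ge1), \tag{5}$$

$$\sup_z\big|L_\lambda(\Phi(z))-\phi(z)(\sqrt\lambda+z/6)\big|=O(\lambda^{-1/2})\qquad(\lambda\ge1). \tag{6}$$

*Proof.* Bounded means cause no difficulty, so let $\lambda$ be large. Put $Z=\Phi^{-1}(U)$ and $X=F_\lambda^{-1}(U)$. Let $\mathcal F$ be the event that the test fails.

On a unit interval within the tested range, the set where $\tilde x_\lambda$ is within $\eta$ of an integer has length $O(\eta)$. Summing against the normal density gives $P(\mathcal F)=O(1/\lambda)$. The expected search length is therefore

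$$E[X+1;\mathcal F]\le(\lambda+1)P(\mathcal F)+\sqrt{\lambda P(\mathcal F)}=O(1).$$

The event $|Z|>4\sqrt{\log\lambda}$ has probability $O(\lambda^{-8})$, so by Cauchy–Schwarz it is negligible below. Outside this event, $|X-\lfloor\tilde x_\lambda(Z)\rfloor|\le\mathbf 1_{\mathcal F}$. Hence $E(X-\lambda-\sqrt\lambda Z)^2=O(1)$. Applying this to both marginals of the extreme coupling $(X,Y)$ gives

$$2(1-r_s)=E\Big(\frac{X-\lambda}{\sqrt\lambda}-s\frac{Y-\mu}{\sqrt\mu}\Big)^2=O(1/\mu).$$

For (6), let $\psi(x)=\frac12-\{x\}$, where braces denote the fractional part. Up to an error of $L^1$ norm $O(\lambda^{-1/2})$,

$$X-\lambda=\sqrt\lambda Z+(Z^2-1)/6+\psi(\tilde x_\lambda(Z)).$$

Integrating the first two terms over $\{Z>z\}$ gives $\phi(z)(\sqrt\lambda+z/6)$. The function $\psi$ has a bounded antiderivative. On the tested range, $\phi/\tilde x_\lambda'$ has supremum and total variation $O(\lambda^{-1/2})$. Integration by parts thus bounds the contribution of the last term by $O(\lambda^{-1/2})$. $\square$

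### 3.3. Bounds on the Extreme Correlation

**Proposition 4.** *There are absolute constants $c,K_1>0$ such that, for all $\lambda\ge\mu>0$:*

*(a) $r_s\ge c\min(\mu,1)$.*

*(b) For $0<\epsilon\le\min(\mu,1/2)$, one can compute $r_s$ within $K_1\epsilon$ using $O(\epsilon^{-0.9})$ operations.*

*Proof.* (a) By (5), we may assume that $\mu$ is bounded. We have

$$\max_vL_\lambda(v)=\lambda p_\lambda(\lfloor\lambda\rfloor)\ge c'\min(\lambda,\sqrt\lambda).$$

By (2) and concavity,

$$C_s\ge L_\lambda(v_1)\ge\min(e^{-\mu},1-e^{-\mu})\max_vL_\lambda(v).$$

Dividing by $\sqrt{\lambda\mu}$ and using $\lambda\ge\mu$ proves (a).

(b) If $\mu\ge1/\epsilon$, return $1$ and use (5). Otherwise $\epsilon\le\mu<1/\epsilon$. Put $\ell=\log(1/\epsilon)$.

For a mean $\nu\le\epsilon^{-5/3}$, define its *table* as the Poisson($\nu$) law conditioned on $|i-\nu|\le100\ell(1+\sqrt\nu)$. The ratios $p_\nu(i+1)/p_\nu(i)=\nu/(i+1)$ and one normalization produce the table in $O(\ell(1+\sqrt\nu))$ operations. By (4), the omitted mass is at most $2\epsilon^{25}$. Resampling on the omitted event and applying Cauchy–Schwarz gives a coupling of the table and the Poisson law at $L^2$ distance $O(\epsilon^4)$. The quantile coupling is at least as close. Since $\lambda\ge\mu\ge\epsilon$, replacing either marginal by its table changes $C_s/\sqrt{\lambda\mu}$ by $O(\epsilon^3)$.

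If $\lambda\le\epsilon^{-5/3}$, merge the two tables to compute their extreme covariance. This takes $O(\ell\epsilon^{-5/6})$ operations.

If $\lambda>\epsilon^{-5/3}$, replace only the second marginal. The sum (2) then has $O(\ell(1+\sqrt\mu))$ nonzero terms. Evaluate each by (6). The resulting error in $r_s$ is

$$O\Big(\frac{\ell(1+\sqrt\mu)}{\lambda\sqrt\mu}\Big)=O(\ell\epsilon^{7/6})=O(\epsilon).\qquad\square$$

### 3.4. Proof of Theorem 1

Almost surely, the output is $(X,Y_1)$ when $Vr_s<|\rho|$ and $(X,Y_0)$ otherwise. Both pairs have the required marginals. Their correlations are $sr_s$ and $0$, and $V$ is independent of both. The output therefore has correlation $\rho$.

Steps 1–4 have bounded expected cost by Proposition 3. Put $\epsilon_0=\min(\mu,1/2)$. The loop is entered with probability at most $\min(1,2\mu)=2\epsilon_0$, independently of $V$. A round at tolerance $\epsilon$ is inconclusive only if $\big|Vr_s-|\rho|\big|\le2K_1\epsilon$. By Proposition 4(a), this has probability $O(\epsilon/\epsilon_0)$. The expected cost of the loop is thus at most a constant times

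$$\epsilon_0\sum_{i\ge0}2^{-i}(\epsilon_02^{-i})^{-0.9}=O(1).$$

For the bit model, let $\beta$ be the input length, and reveal the uniforms one bit at a time. Run the test in INV in interval arithmetic with $O(\beta)$ bits, counting an inconclusive test as a failure. The failure probability remains $O(1/(1+\lambda))$.

Run the sequential search at precision $2^{-l}$ for $l=1,2,4,\dots$, restarting after any inconclusive comparison. By the Poisson tail bound, a pass makes $O(\lambda+l)$ floating-point steps, each of cost polynomial in $\beta+l$. A pass is inconclusive with probability $O((\lambda+l)2^{-l})$. The small failure probability offsets the factor $\lambda$ for passes with $l=O(\beta)$, and this geometric bound offsets it for later passes.

In the loop, $O(\beta+\log(1/\epsilon))$ bits suffice for $V$ and for Proposition 4(b), whose formulas are Hölder continuous in the table entries. An inconclusive round still implies $\big|Vr_s-|\rho|\big|=O(\epsilon)$. The series above acquires only polynomial factors in $\beta+i$. $\square$

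## 4. Hardness of the Preprocessing Step

**Theorem 2.** *Fix $s=\pm1$. Each of the following is #P-hard under deterministic polynomial-time Turing reductions.*

*(a) Computing $C_s(\lambda,\mu)$ within $2^{-n}$.*

*(b) Deciding whether a triple $(\lambda,\mu,\rho)$ with $s\rho\ge0$ is feasible.*

*(c) Computing the root of (1) within $2^{-n}$, for feasible inputs with $\rho=s/2$.*

*(d) Computing the quadratic Wasserstein distance between two Poisson laws within $2^{-n}$.*

We reduce from #PARTITION. Given positive integers $\omega_1,\dots,\omega_d$, this problem asks for the number $\mathcal N$ of sign vectors $\varepsilon$ with $\sum_i\varepsilon_i\omega_i=0$. It is #P-hard by the standard count-preserving reductions (Simon 1977).

Put $W=\sum_i\omega_i$. All asymptotic statements in this section are as $W\to\infty$, uniformly over instances. Multiplying the weights by a fixed constant makes $W$ as large as needed.

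### 4.1. From Partitions to Square Roots

The following construction adapts an idea of Manders and Adleman (1978). Call an integer $u$ a *root* if $u^2\equiv a\pmod b$.

**Proposition 5.** *For $W\ge30$, one can compute in polynomial time integers $a$ and $b>W^3$ such that:*

*(i) exactly $\mathcal N$ roots satisfy $|u|\le b/W^2$;*

*(ii) every other root satisfies $|u|\ge b/(6W)$;*

*(iii) for every root, $u/b$ is within $1/4$ of an integer.*

*Proof.* Let $q_i$ be the least power of the $i$th odd prime that exceeds $W^3$, and let $b=\prod_iq_i$. Choose an integer $c_i$ coprime to $q_i$ with

$$\Big|\frac{c_i}{q_i}-\frac{\omega_i}{5W}\Big|\le\frac1{q_i}.$$

One of two consecutive integers will do. Put $u_\varepsilon=b\sum_i\varepsilon_ic_i/q_i$ and $a=u_{(1,\dots,1)}^2$.

Modulo $q_i$, the number $u_\varepsilon$ equals the unit $\varepsilon_ic_ib/q_i$. The square of a unit has exactly two square roots modulo an odd prime power. By the Chinese remainder theorem, the $u_\varepsilon$ represent all roots modulo $b$, each once. Finally,

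$$\Big|\frac{u_\varepsilon}{b}-\frac{\sum_i\varepsilon_i\omega_i}{5W}\Big|\le\frac d{W^3}\le\frac1{W^2}.$$

This gives $|u_\varepsilon|\le b/4$ and all three claims. $\square$

### 4.2. Embedding the Congruence in the Means

Set $m=b^{100}$ and $M=4\sqrt{m\log m}$. For a parameter $\sigma\in[0,1]$, define

$$\mu=m-\sigma,\qquad t=\frac{6m+2\sigma-5/6}{b},\qquad \kappa=bt\,S_0(\sigma)+6S_1(\sigma).$$

Let $\lambda$ be the unique number in $[t^2\mu,\,t^2\mu+1)$ such that

$$\lambda+\tfrac13+s(\kappa-a)/b\in\mathbb Z. \tag{7}$$

Then $\lambda\asymp m^3/b^2$. If $\sigma$ is a rational of polynomial length, so are $\lambda$ and $\mu$. For $|\xi|\le1$, define the scaled difference quotient

$$G(\sigma,\xi)=m\sqrt{2\pi\lambda}\,\big[C_s(\lambda+\xi+1/m,\mu)-C_s(\lambda+\xi,\mu)\big].$$

At rational arguments, an oracle for Theorem 2(a) evaluates $G$ within $1/m$ in polynomial time.

**Proposition 6.** *There is an absolute constant $K_2$ such that, uniformly in $\sigma$ and $\xi$,*

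$$G(\sigma,\xi)=\sum_{|u|\le M}w_u(\sigma)\big[\theta_u(\sigma)+\xi-N_u(\sigma,\xi)\big]+o(1), \tag{8}$$

*where $u$ runs over integers, $\theta_u(\sigma)=s(a-u^2)/b+f_u(\sigma)$, and*

$$\lfloor\theta_u(\sigma)+\xi-K_2/m\rfloor\le N_u(\sigma,\xi)\le\lfloor\theta_u(\sigma)+\xi+K_2/m\rfloor. \tag{9}$$

*The functions $f_u$ are smooth and satisfy*

$$f_u(\sigma)=\frac{u^2}{m}\Big(\frac16+\frac{5su}{12b}+O(1/b)\Big)+O\Big(\frac{|u|+1}{m}\Big)\qquad(|u|\le b^{30}), \tag{10}$$

$$f_u'(\sigma)=-\frac{su^2}{12bm}+O\Big(\frac{|u|+1}{m}+\frac{|u|^3}{bm^2}\Big)\qquad(|u|\le M). \tag{11}$$

*The weights lie in $[0,1]$ and satisfy*

$$w_u(\sigma)=1-O\Big(\frac{u^2+1}{m}\Big),\qquad |w_u(\sigma)-w_u(\sigma')|=O\Big(\frac{|\sigma-\sigma'|}{\sqrt m}+m^{-2}\Big). \tag{12}$$

*Proof.* By (3), $G(\sigma,\xi)$ is the average of $\sqrt{2\pi\lambda}\sum_jg_\nu(v_j)$ over $\nu\in[\lambda+\xi,\lambda+\xi+1/m]$. Write $j=m+u$. By the gap bound in Proposition 1 and by (4), the gaps with $|u|>M$ sum to $O(m^{-3})$. Their contribution to $G$ is $o(1)$.

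For $|u|\le M$, put

$$y=u+\sigma,\qquad z=z_\mu(m+u),\qquad x=x_\nu(sz),\qquad w_u(\sigma)=e^{-z^2/2}.$$

Since $m+u=\mu+y$, Proposition 2(b) gives (12). We have $v_j=\Phi(sz)$, so

$$g_\nu(v_j)=\Phi(z_\nu(x))-\Phi(z_\nu(\lfloor x\rfloor)).$$

A second use of Proposition 2(b), now at mean $\nu$, yields

$$\sqrt{2\pi\lambda}\,g_\nu(v_j)=w_u(\sigma)\{x\}+O(\lambda^{-1/2}\log m).$$

These errors sum to $o(1)$ over $|u|\le M$.

It remains to find $x$ modulo one. Since $\nu=t^2\mu+O(1)$ and $\lambda^{-1/2}\log^2m=o(1/m)$, Proposition 2(a) gives

$$x=\lambda+\xi+\tfrac13+st\sqrt\mu\,z+z^2/6+O(1/m).$$

Insert Proposition 2(b) for $\sqrt\mu\,z$. The choice of $t$ gives the exact identities

$$bt\,S_0(y)+6S_1(y)=6mu-u^2+\kappa,\qquad bt=6\mu+8\sigma-\tfrac56.$$

Because $b$ divides $m$, condition (7) now gives

$$x\equiv\theta_u(\sigma)+\xi+\Delta\pmod1,\qquad|\Delta|\le K_2/m,$$

where

$$f_u(\sigma)=\frac sb\Big[6\sum_{e=2}^5\frac{S_e(y)}{\mu^{e-1}}+\Big(8\sigma-\frac56\Big)\sum_{e=1}^5\frac{S_e(y)}{\mu^e}\Big]+\frac1{6\mu}\Big(\sum_{e=0}^5\frac{S_e(y)}{\mu^e}\Big)^2.$$

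Let $N_u(\sigma,\xi)$ be the average over $\nu$ of $\lfloor\theta_u(\sigma)+\xi+\Delta\rfloor$. Then (9) holds, and (8) follows because $M/m\to0$.

The two main terms of (10) come from $6S_2(y)/\mu$ and $S_0(y)^2/(6\mu)$. The degree bounds on the $S_e$ give the stated errors. For (11), use $y'=1$ and $\mu'=-1$. The derivative of the square bracket is

$$\frac{6S_2'(y)+8S_1(y)}{\mu}+O\Big(\frac{|u|+1}{m}+\frac{|u|^3}{m^2}\Big).$$

The coefficient of $y^2$ in the numerator is $\frac54-\frac43=-\frac1{12}$. The last term of $f_u$ has derivative $O((|u|+1)/m)$. This proves (11). $\square$

### 4.3. Counting the Corners

We now prove Theorem 2(a). Put

$$\delta=\frac{b^2}{W^3m}.$$

Then $m\delta\to\infty$ and $M\delta\to0$. By (8),

$$G(\sigma,-\delta)-G(\sigma,\delta)=\sum_{|u|\le M}w_u(\sigma)\big[N_u(\sigma,\delta)-N_u(\sigma,-\delta)\big]+o(1). \tag{13}$$

Every summand is nonnegative by (9). Call $u$ *near* if $|u|\le b^{30}$, and *far* otherwise. We show that the near terms count the partitions. We then use the oracle to find a value of $\sigma$ at which the far terms are negligible.

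**Near terms.** By (10), $f_u=O(b^{-11})$ for all near $u$. There are three cases.

- If $u$ is not a root, then $\theta_u(\sigma)$ stays at distance at least $1/(2b)$ from the integers. Thus $N_u(\sigma,\pm\delta)$ depends on neither $\sigma$ nor the sign.
- If $u$ is a root with $|u|\ge b/(6W)$, Proposition 5(iii) gives
$$\Big|\frac16+\frac{5su}{12b}\Big|=\frac5{12}\Big|\frac ub+\frac{2s}5\Big|\ge\frac5{12}\cdot\frac3{20}=\frac1{16}.$$
Hence $|f_u(\sigma)|\ge u^2/(17m)\ge2\delta$ for every $\sigma$. By continuity, $f_u$ keeps its sign. Again $N_u(\sigma,\pm\delta)$ depends on neither $\sigma$ nor the sign.
- If $u$ is a root with $|u|\le b/W^2$, then $f_u=o(\delta)$. Thus $N_u(\sigma,\delta)=s(a-u^2)/b$ for every $\sigma$, and $N_u(\sigma,-\delta)$ is smaller by one.

By (12) and $\mathcal N\le b$, the near terms in (13) total $\mathcal N+O(b^3/m)$. In all three cases, $N_u(\sigma,\delta)$ is independent of $\sigma$.

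**Choosing $\sigma$.** Let $\tilde G(\sigma)$ be the computed value of $G(\sigma,\delta)$, accurate within $1/m$ and stored once computed. Give an interval $[\alpha,\alpha']$ the score

$$s\big(\tilde G(\alpha')-\tilde G(\alpha)\big).$$

Scores are additive. By (8) and (9), the score of $[0,1]$ is $O(M)$.

Repeatedly bisect, keeping the half with the smaller score. Stop at an interval $[\sigma_0-\eta,\sigma_0+\eta]$ with $b^{-55}\le\eta<2b^{-55}$. This takes $O(\log b)$ oracle calls, and the final score is at most $O(\eta M)=o(1)$. With $\sigma_\pm=\sigma_0\mp s\eta$, we obtain

$$G(\sigma_-,\delta)-G(\sigma_+,\delta)\le o(1).$$

Apply (8) at $\sigma_+$ and $\sigma_-$. The brackets in (8) are bounded, so (12) lets us replace $w_u(\sigma_\pm)$ by $w_u(\sigma_0)$ at total cost $o(1)$. By (11),

$$\sum_{|u|\le M}|\theta_u(\sigma_+)-\theta_u(\sigma_-)|=O(\eta M\log m)=o(1).$$

The near values of $N_u$ cancel. Therefore

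$$\sum_{u\text{ far}}w_u(\sigma_0)\big[N_u(\sigma_+,\delta)-N_u(\sigma_-,\delta)\big]\le o(1). \tag{14}$$

**Far terms.** For far $u$, (11) gives $-sf_u'\ge u^2/(13bm)$. Since

$$\frac{\eta u^2}{13bm}\ge\frac{b^4}{13m}\ge3\delta,$$

we have

$$\theta_u(\sigma_-)+3\delta\le\theta_u(\sigma_0)\le\theta_u(\sigma_+)-3\delta.$$

Together with (9) and $\delta\ge2K_2/m$, this implies

$$N_u(\sigma_-,\delta)\le N_u(\sigma_0,-\delta)\le N_u(\sigma_0,\delta)\le N_u(\sigma_+,\delta).$$

By (14), the far terms of (13) total $o(1)$ at $\sigma=\sigma_0$. We conclude that

$$G(\sigma_0,-\delta)-G(\sigma_0,\delta)=\mathcal N+o(1).$$

Rounding the computed value gives $\mathcal N$. This proves Theorem 2(a).

### 4.4. The Remaining Parts of Theorem 2

For (b), bisection on $|\rho|$ with a feasibility oracle gives $r_s$, and hence $C_s$, to any required number of bits.

For (c), let $(\lambda,\mu)$ be a pair queried in §4.3, and put $k=\mu/\lambda\le1$. Both means are large. By (5), $r_s(\lambda,\mu)\ge1/2$, and $(\Lambda,k\Lambda,s/2)$ is feasible for every $\Lambda\in[\lambda,2\lambda]$. Its root satisfies $C_s(\lambda^*,k\lambda^*)=\Lambda\sqrt k/2$. By Proposition 1,

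$$\lambda^*>\lambda\quad\text{if and only if}\quad\Lambda/(2\lambda)>r_s(\lambda,\mu).$$

Bisect on $\Lambda$. If the computed root is too close to $\lambda$ to decide the comparison, the square-root continuity bound in Proposition 1 shows that $\Lambda/(2\lambda)$ already approximates $r_s$. Polynomially many bits suffice in either case.

For (d), the squared Wasserstein distance equals $(\lambda-\mu)^2+\lambda+\mu-2C_+(\lambda,\mu)$. $\square$

## 5. Limits of Any Generator

Theorem 2 does not by itself restrict generators, since a generator need not decide feasibility. The next result does.

**Definition 1.** A *guaranteed generator* is a bit-model algorithm with the following property. Given a feasible triple and $n$, it always halts in time polynomial in $n$ and the input length. Its output law is within total variation distance $2^{-n}$ of some law with the prescribed marginals and correlation.

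**Theorem 3.** *If a guaranteed generator exists, even for one sign of $\rho$ only, then the polynomial hierarchy collapses.*

We use two published results. By Stockmeyer (1985), a function in $\#\mathrm P^O$ can be approximated within a factor of two in deterministic polynomial time with an oracle for $\Sigma_2^{p,O}$, for any oracle $O$. By Toda (1991), the polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$. The strategy of combining these to rule out a sampler follows Aaronson and Arkhipov (2013).

*Proof.* Let $s$ be the sign that is covered. Fix $\lambda,\mu,n$ and a rational $r\in[0,r_s]$. Define the deficit

$$\mathcal D=\sqrt{\lambda\mu}\,(r_s-r).$$

Let $(X,Y)$ have the prescribed marginals and correlation $sr$. Put $A_i=\{X\ge i\}$. Put $B_j=\{Y\ge j\}$ if $s=1$, and $B_j=\{Y<j\}$ if $s=-1$. Then

$$s\,\mathrm{Cov}(X,Y)=\sum_{i,j\ge1}\big[P(A_i\cap B_j)-P(A_i)P(B_j)\big].$$

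Under the extreme coupling, $P(A_i\cap B_j)$ equals $\min\{P(A_i),P(B_j)\}$. Subtracting the two covariance formulas gives an expression with no cancellation:

$$\mathcal D=\sum_{i,j\ge1}\min\{P(A_i\setminus B_j),\,P(B_j\setminus A_i)\}. \tag{15}$$

Each summand is at most $\min\{P(X\ge i),P(Y\ge j)\}$. With $K=\lceil6(\lambda+\mu)\rceil+2n+10$, the terms with $\max(i,j)>K$ total at most

$$\sum_{l>K}2l\,2^{-l}\le2^{-n-1}.$$

Run the generator with error at most $2^{-n-1}/K^2$. Let $D$ be the sum (15) over $i,j\le K$, evaluated for its actual output law. Then $|D-\mathcal D|\le2^{-n}$.

Pad the generator to use exactly $T$ random bits, where $T$ is polynomially bounded. Then

$$2^TD=\sum_{i,j\le K}\min(a_{ij},b_{ij}),$$

where $a_{ij}$ and $b_{ij}$ count random strings and are #P functions. Stockmeyer's theorem gives integer approximations $\tilde a_{ij},\tilde b_{ij}$ within a factor of two, using a $\Sigma_2^p$ oracle. The sum $\sum_{i,j}\min(\tilde a_{ij},\tilde b_{ij})$ counts the triples $(i,j,l)$ with $1\le l\le\min(\tilde a_{ij},\tilde b_{ij})$. It is therefore a #P function relative to that oracle. A second application gives

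$$\tilde D\in[D/4,\,4D]$$

in polynomial time with a $\Sigma_4^p$ oracle.

Put $\Delta=\max(\tilde D/4-2^{-n},0)$, so that $\Delta\le\mathcal D$. Increase $r$ by a nonnegative amount between $(\Delta-2^{-n})/\sqrt{\lambda\mu}$ and $\Delta/\sqrt{\lambda\mu}$, chosen on a fixed dyadic grid of polynomial bit length. The new correlation remains feasible, and its deficit is at most

$$\tfrac{15}{16}\mathcal D+3\cdot2^{-n}.$$

Starting from $r=0$, polynomially many repetitions reduce the deficit below $50\cdot2^{-n}$.

Thus $C_s$ can be computed to $n$ bits in polynomial time with a $\Sigma_4^p$ oracle. Theorem 2(a) gives $\mathrm P^{\#\mathrm P}\subseteq\mathrm P^{\Sigma_4^p}$, and Toda's theorem gives the collapse. $\square$

Theorem 3 also restricts exact generators with complete coverage. Suppose that, on inputs of length $\beta$, the running time exceeds a fixed polynomial in $\beta+n$ with probability at most $2^{-n}$, for every $n$. Stopping at that time would give a guaranteed generator. Unless the hierarchy collapses, occasional long runs, such as those of Algorithm 1, are therefore unavoidable.

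## 6. Summary and Concluding Remarks

Exactness, complete coverage, no preprocessing, and bounded expected generation time can be achieved together for bivariate Poisson vectors. Locating the boundary of the feasible region is nevertheless #P-hard. The two facts are compatible because Algorithm 1 needs the boundary to accuracy $\epsilon$ only with probability $O(\epsilon)$, and that accuracy costs $O(\epsilon^{-0.9})$. Theorem 3 shows that expected speed cannot be upgraded to guaranteed speed unless the polynomial hierarchy collapses.

Two questions remain.

(i) The ratio $\mu/\lambda$ tends to zero in our hard instances. Is $C_s(\lambda,k\lambda)$ hard to compute for some fixed $k$?

(ii) A practical implementation of Algorithm 1 needs good explicit values of $K_0$ and $K_1$. We have not derived these or compared running times with TREx.
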